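# Two-Product Make-to-Stock System with Separate Owners: Stockpiling for Capacity and the Cost of Cheap Inventory

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a two-product make-to-stock queue with strategic joining, in which the products belong to different firms and share one exponential first-come-first-served server. Each firm chooses its base-stock level and sells at a fixed or a freely chosen price. For arbitrary market parameters, the common limit of all equilibria is found in closed form as the unit holding costs tend to zero in fixed proportion. If potential demand exceeds capacity, the holding costs actually paid have a positive limit. For products with equal demand, holding cost and price (reward, if prices are free), the firms keep in this limit the fraction $\max\{2-\rho,1/2\}$ of a single owner's profit, where $\rho>1$ is the ratio of potential demand to capacity. For identical products, fixed prices and $1\le\rho\le5/4$, the value $2-\rho$ holds in symmetric equilibria at every holding cost, up to an explicit error.

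## 1 Introduction

Inventory is normally held to protect customers from delay. On a shared production line it has a second use. A better stocked product attracts more customers, their orders lengthen the common queue, and customers of the other product begin to balk. Stock therefore moves capacity from one product to the other. This matters when the products have different owners, such as two brands served by one contract manufacturer. We ask how much these owners spend on inventory, and whether the expense disappears when inventory becomes cheap.

*– Make-to-stock queues with strategic customers.* Buzacott and Shanthikumar [4] give the queueing description of base-stock systems, and Edelson and Hildebrand [8] study joining an unobservable queue. Öz and Karaesmen [17] and Li et al. [12] combine stocking and joining decisions for one product and one producer.

*– Competition through inventories and orders.* In Lippman and McCardle [13], firms hold stock to capture each other's customers. Our customers never switch products. In the rationing games of Lee et al. [11] and Cachon and Lariviere [5], retailers inflate their orders to exploit a prescribed allocation rule. Caldentey and Wein [6] study a vertical game between the supplier and the retailer of a make-to-stock queue. That first-come-first-served (FCFS) service rewards aggressive users is familiar from Nagle [15] and Shenker [18].

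*– Contests.* Our limiting game is a truncated version of Tullock's lottery contest [20], related to the success function of Beviá and Corchón [3]. Mixed equilibria of other contests are studied in [1, 2, 7, 9, 21]. In particular, mass points accumulating at zero appear in Ewerhart [9], and a weaker player who abstains at random appears in Alcalde and Dahm [1] and Wang [21]. We use both patterns, together with the idea of strategically zero-sum games due to Moulin and Vial [14].

The closest work is that of Kanavetas and Kosarevskaia [10], whose system we adopt. They consider a single producer and potential demand below capacity. They observe that, at given joining rates, the waiting time for one product does not depend on the stock of the other. Any conflict between two owners must therefore pass through the customers' joining decisions. To our knowledge this conflict has not been studied.

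We show that large stocks divide capacity proportionally, subject to the market sizes. We solve the resulting contest explicitly. When two markets slightly exceed capacity, its solution is a geometric distribution on a geometric sequence of stock levels. Our main result, Proposition 4.3, shows that every equilibrium of the original integer game converges to the solution as holding costs vanish in fixed proportion. In this limit, separate ownership costs the firms nothing exactly when potential demand does not exceed capacity. Proposition 5.1 gives bounds that require no limit, for identical products at fixed prices.

Section 2 describes the model and Section 3 the customers' response. Section 4 analyzes the firms' game under cheap inventory, and Section 5 treats fixed holding costs. Section 6 discusses the service discipline. Complete proofs are in the appendices.

## 2 Model Description

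### 2.1 Two-Product System

Throughout, $\{i,j\}=\{1,2\}$. Potential customers of product $i$ arrive in independent Poisson streams of rate $\Lambda_i>0$. A customer who joins pays $p_i$, receives a reward $R_i>0$, and incurs a waiting cost $c_i>0$ per unit time. Each purchase adds one job to a shared FCFS queue with exponential service at rate $\mu$. Product $i$ has base-stock level $S_i\in\mathbb Z_+$ and holding cost $h_i>0$. We do not require $\Lambda_1+\Lambda_2<\mu$, since balking keeps the queue stable.

For joining rates with $\lambda_1+\lambda_2<\mu$, put
$$
T=\frac1{\mu-\lambda_1-\lambda_2},\qquad m_i=\lambda_iT,\qquad r_i=\frac{m_i}{1+m_i}=\frac{\lambda_i}{\mu-\lambda_j}.
$$
Here $T$ is the mean production lead time and $m_i$ is the mean number of type-$i$ jobs. Note that $\mu T=1+m_1+m_2$. By [10, Section 3], the expected waiting time and on-hand inventory are
$$
W_i=T\,r_i^{S_i},\qquad I_i=S_i-m_i\bigl(1-r_i^{S_i}\bigr)=\sum_{n=1}^{S_i}(1-r_i^n), \tag{2.1}
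$$
with $0^0=1$.

Customers know the prices and base-stock levels but do not see the state of the system. Their delay tolerance is $\tau_i=(R_i-p_i)/c_i$, which is at most $\bar\tau_i=R_i/c_i$. A *customer equilibrium* is a pair of rates $\lambda_i\in[0,\Lambda_i]$ with $\lambda_1+\lambda_2<\mu$ and
$$
\lambda_i>0\ \Rightarrow\ W_i\le\tau_i,\qquad\qquad \lambda_i<\Lambda_i\ \Rightarrow\ W_i\ge\tau_i. \tag{2.2}
$$

### 2.2 Separate Ownership

Firm $i$ owns product $i$. The firms simultaneously choose actions $z_i=(p_i,S_i)$, after which the customers play an equilibrium. Where there are several, we fix any Borel selection. Firm $i$ earns
$$
\Pi_i(z_i,z_j)=p_i\lambda_i-h_iI_i,
$$
and social welfare is $\mathrm{SW}=\sum_i(R_i\lambda_i-c_i\lambda_iW_i-h_iI_i)$. We treat two pricing regimes together.

- **Fixed prices**, as in [10]: $p_i=v_i$ for a given $v_i\in(0,R_i)$.
- **Free prices**: firm $i$ chooses $p_i\in[0,R_i]$, and we put $v_i=R_i$.

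An *equilibrium* of the firms' game is a probability distribution of $(z_1,z_2)$ such that
$$
\mathbb E\,\Pi_i(z_i,z_j)\ge\mathbb E\,\Pi_i(z_i',z_j)\qquad\text{for each $i$ and each fixed action } z_i'. \tag{2.3}
$$
This is coarse correlated equilibrium. It includes all pure and mixed Nash equilibria.

## 3 Strategic Customer Behavior

The first lemma extends the uniqueness result of [10] to arbitrary market sizes and records the effect of additional stock.

**Lemma 3.1 (Customer Response).** *For every action pair a customer equilibrium exists and $T$ is unique. The rates are unique unless $S_1=S_2=0$ and $T=\tau_1=\tau_2$, in which case they form a segment. Raising $S_i$ weakly increases $T$ and $\lambda_i$ and weakly decreases $\lambda_j$.*

Balking also limits how much of a large base stock can be waiting for production. Almost all of it is on hand and incurs holding cost.

**Lemma 3.2 (On-Hand Inventory).** *For every $\ell>0$ and every customer equilibrium,*
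$$
(1-1/\ell)\,S_i-\mu\bar\tau_ie^{\ell}\le I_i\le S_i .
$$

Let
$$
a_i=\min\{1,\Lambda_i/\mu\},\qquad b_i=1-a_j .
$$
Thus $a_i$ is the largest share of capacity that firm $i$ can use, and $b_i$ is the share that its rival cannot use. For $s,t\ge0$ define
$$
X_i(s,t)=\min\Bigl\{a_i,\ \max\Bigl\{b_i,\frac{s}{s+t}\Bigr\}\Bigr\},\qquad X_i(0,0)=a_i. \tag{3.1}
$$
With this convention $X_i(\cdot,t)$ is continuous on $[0,\infty)$ for every $t\ge0$.

**Lemma 3.3 (Stock Buys Capacity).** *Fix a price $p_i<R_i$. There is a function $\omega$ with $\omega(S)\to0$ as $S\to\infty$ such that*
$$
\lambda_i/\mu\ \ge\ X_i(S_i,S_j)-\omega(S_i)
$$
*for every $S_i$, every action of firm $j$, and every customer equilibrium.*

The reason is that a partially joining class satisfies $S_i\log(1+1/m_i)=\log(T/\tau_i)$. When $T$ is large, the right sides for the two classes have ratio close to one, whatever the tolerances. Joining rates are then nearly proportional to stocks.

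Appendix A proves the three lemmas.

## 4 Firms' Decision Problem

### 4.1 Existence and the Single-Owner Benchmark

**Proposition 4.1 (Existence).** *With fixed prices, a mixed Nash equilibrium exists for every selection of customer equilibria. With free prices, one exists for some selection.*

For the rest of this section we set $h_i=\varepsilon\hat h_i$ with $\hat h_i>0$ and let $\varepsilon\downarrow0$. All other parameters stay fixed. Put
$$
k_i=\frac{\hat h_i}{\mu v_i},\qquad
\Pi^*=\max\{v_1\lambda_1+v_2\lambda_2:\ 0\le\lambda_i\le\Lambda_i,\ \lambda_1+\lambda_2\le\mu\}.
$$

**Proposition 4.2 (Single Owner).** *The optimal profit of an owner of both products tends to $\Pi^*$, and the associated holding costs tend to zero. With free prices, $\Pi^*$ is also the limit of the optimal social welfare.*

Both propositions are proved in Appendix B.1.

### 4.2 The Limiting Contest

Suppose that $\Lambda_1+\Lambda_2>\mu$. Lemmas 3.2 and 3.3 suggest a contest in the scaled stocks $s_i=\varepsilon S_i$ with payoffs $X_i(s_i,s_j)-k_is_i$. We now construct its solution. Put
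$$
\delta=\tfrac12(1-b_1-b_2)>0,
$$
so that $2\delta=a_i-b_i$ is the contested share of capacity. Table 1 defines shares $x_1\in(0,1)$ and $x_2=1-x_1$, a ratio $\theta$, and probabilities $\pi_n$. We write $w=x_1x_2$.

**Table 1: The Two Market Scenarios**

| | Scenario A | Scenario B |
|---|---|---|
| Condition | $\sqrt{b_1}+\sqrt{b_2}\le1$ | $\sqrt{b_1}+\sqrt{b_2}>1$ |
| $x_1$ | the point of $[\sqrt{b_1},\,1-\sqrt{b_2}]$ nearest to $\frac{k_2}{k_1+k_2}$ | $b_1+\delta$ |
| $\theta$ | $0$ | $\frac{w-\delta}{w+\delta}\in(0,1)$ |
| $\pi_n$ | $\pi_0=1$ (only $n=0$) | $(1-\theta)\theta^n$, $n=0,1,\dots$ |

In both scenarios define
$$
\alpha_i=\min\Bigl\{1,\frac{k_jx_j}{k_ix_i}\Bigr\},\qquad s_{i,n}=\frac{\alpha_j\,w\,\pi_n}{k_i}. \tag{4.1}
$$
Let $\sigma_i$ be the distribution with mass $\alpha_i\pi_n$ at $s_{i,n}$ and mass $1-\alpha_i$ at zero. Finally, put
$$
V_i=(1-\alpha_j)a_i+\alpha_j\max\{x_i^2,b_i\},\qquad H=\alpha_1\alpha_2\min\{w,\delta\}>0. \tag{4.2}
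$$

**Lemma 4.1 (Solution of the Contest).** *For $s\ge0$ let $u_i(s)=\int X_i(s,t)\,\sigma_j(dt)-k_is$.*

1. *$k_i\int s\,\sigma_i(ds)=H$ and $V_1+V_2=1-2H$.*
2. *$u_i\le V_i$ on $[0,\infty)$. For $s>0$, equality holds exactly at the points $s_{i,n}$.*
3. *Let $\nu$ be a distribution on $\{0\}\cup\{s_{j,n}\}_n$. If every $s_{i,n}$ maximizes $\int X_i(s,t)\,\nu(dt)-k_is$ over $s>0$, then $\nu=\sigma_j$.*

See Appendix B.2 for the proof. In Scenario B, successive stock levels are so far apart that the firm on the higher level serves its whole market. A marginal unit of stock matters only when both firms draw the same index $n$, which is why the solution is explicit.

### 4.3 Equilibrium Under Cheap Inventory

**Proposition 4.3 (Limit of All Equilibria).** *Consider either pricing regime. For each $\varepsilon>0$ take any selection of customer equilibria and any equilibrium of the resulting game. As $\varepsilon\downarrow0$:*

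1. *If $\Lambda_1+\Lambda_2\le\mu$, then $\mathbb E\Pi_i\to v_i\Lambda_i$ and $\mathbb E[h_iI_i]\to0$.*
2. *If $\Lambda_1+\Lambda_2>\mu$, then $\varepsilon S_i$ converges in distribution to $\sigma_i$, and*
$$
\mathbb E\Pi_i\to\mu v_iV_i,\qquad \mathbb E[h_iI_i]\to\mu v_iH>0,\qquad \mathbb E\lambda_i\to\mu(V_i+H).
$$
3. *With free prices, $\mathbb E\,\mathrm{SW}$ has the same limit as $\mathbb E(\Pi_1+\Pi_2)$.*

*Proof sketch.* Each firm could deviate to a stock drawn from $\sigma_i$. The sum of the two resulting lower bounds on normalized profit matches the upper bound imposed by capacity. Every intermediate inequality is therefore tight in the limit, and Lemma 4.1 identifies the limiting distributions. Appendix B.3 gives the full argument. ∎

With excess demand, stocks grow like $1/\varepsilon$ and the holding bill does not vanish. The limit does not involve the waiting costs $c_1,c_2$, and each product keeps a positive expected share of capacity.

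In Scenario B, a firm with the larger value of $k_ix_i$ earns $v_i(\mu-\Lambda_j)$ in the limit. This is the value of the capacity that its rival has no use for. Since $\sigma_i$ is not a point mass in this scenario, no pure equilibrium exists for small $\varepsilon$.

### 4.4 Equal Markets

The experiment in [10] uses products that differ only in their waiting costs. In that setting $x_i=\frac12$, $\alpha_i=1$ and $b_i=(1-\rho/2)^+$ for $\rho>1$, and Proposition 4.3 takes the following form.

**Proposition 4.4 (Profit and Excess Demand).** *Let $v_1=v_2=v$, $\hat h_1=\hat h_2$ and $\Lambda_1=\Lambda_2=\rho\mu/2$, with arbitrary $c_1,c_2$. Along any equilibria, as $\varepsilon\downarrow0$,*
$$
\frac{\mathbb E(\Pi_1+\Pi_2)}{\mu v}\ \longrightarrow\
\begin{cases}
\rho, & \rho\le1,\\
2-\rho, & 1\le\rho\le3/2,\\
1/2, & \rho\ge3/2.
\end{cases}
$$
*The corresponding limit for a single owner is $\min\{\rho,1\}$.*

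Limiting profit peaks when potential demand equals capacity. Beyond that point, each additional potential customer costs the firms the full value of one sale, until half of the revenue is gone. With free prices the same holds for social welfare.

For example, $\rho=5/4$ gives $\theta=1/3$. Each firm then spends $\frac16\,3^{-n}\mu v$ on inventory with probability $\frac23\,3^{-n}$, and together they spend a quarter of their revenue.

## 5 Fixed Holding Costs

Proposition 4.3 gives no rate of convergence, and the logarithms in Lemma 3.3 suggest that convergence can be slow. For identical products, the loss can be bounded without passing to a limit.

**Proposition 5.1 (Bounds for Every Holding Cost).** *Let the products have the same $\Lambda$, $R$, $c$, $h$ and fixed price $p\in(0,R)$, with $2\Lambda\ge\mu$. Put $\tau=(R-p)/c$, and select equal joining rates when $S_1=S_2=0$. A symmetric mixed Nash equilibrium exists, and every such equilibrium satisfies*
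$$
p\Bigl(\mu-\Lambda-\frac1\tau\Bigr)\ \le\ \mathbb E\Pi_i\ \le\ p\max\Bigl\{\mu-\Lambda,\frac{3\mu}8\Bigr\}+h .
$$
*A single owner who holds no stock earns at least $p(\mu-1/\tau)$.*

*Proof sketch.* Consider a firm that uses the smallest stock in the equilibrium support. If its profit exceeded the upper bound, one more unit of stock would be a profitable deviation. The details are in Appendix C. ∎

For $\rho=2\Lambda/\mu\in[1,5/4]$ the bounds become
$$
2-\rho-\frac{2}{\mu\tau}\ \le\ \frac{\mathbb E(\Pi_1+\Pi_2)}{p\mu}\ \le\ 2-\rho+\frac{2h}{p\mu}.
$$
On this range the value $2-\rho$ therefore also describes large facilities with a fixed holding cost, with error $O(1/\mu)$. For $\rho\ge5/4$ the same ratio is at most $\frac34+\frac{2h}{p\mu}$.

## 6 Role of the Service Discipline

The loss in Proposition 4.4 depends on FCFS. Following the fair queueing idea of Nagle [15], suppose that the server divides its effort equally whenever both products have jobs outstanding. For $\lambda_i<\mu/2$, the number of type-$i$ jobs is then stochastically smaller than in an M/M/1 queue with rates $\lambda_i$ and $\mu/2$. Little's law gives
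$$
W_i\le\frac{(2\lambda_i/\mu)^{S_i}}{\mu/2-\lambda_i}.
$$
Fix $p_i<R_i$ and $\lambda<\min\{\Lambda_i,\mu/2\}$. A stock level independent of $\varepsilon$ makes the right side smaller than $\tau_i$ for all $\lambda_i\le\lambda$. Every customer equilibrium then has $\lambda_i>\lambda$, whatever the rival does. Each firm can thus guarantee $v_i\min\{\Lambda_i,\mu/2\}-o(1)$. In the setting of Proposition 4.4, these guarantees add up to the single owner's limiting profit.

## 7 Conclusion

When two firms share an FCFS line and customers join strategically, base stock acts as a bid for capacity. We determined the limit of all equilibria as holding costs vanish in fixed proportion, for arbitrary market parameters and for both fixed and free prices. If potential demand exceeds capacity, the firms spend a positive fraction of their revenue on inventory in this limit, whereas a single owner spends none. For identical products at fixed prices, we also bounded the symmetric equilibrium profit at every holding cost. The results concern two firms using base-stock policies. Three or more firms, and state-dependent ordering rules, are not covered.

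## References

[1] J. Alcalde and M. Dahm. Rent seeking and rent dissipation: A neutrality result. *Journal of Public Economics*, 94:1–7, 2010.

[2] M. R. Baye, D. Kovenock and C. G. de Vries. The solution to the Tullock rent-seeking game when R > 2: Mixed-strategy equilibria and mean dissipation rates. *Public Choice*, 81:363–380, 1994.

[3] C. Beviá and L. C. Corchón. Relative difference contest success function. *Theory and Decision*, 78:377–398, 2015.

[4] J. A. Buzacott and J. G. Shanthikumar. *Stochastic Models of Manufacturing Systems*. Prentice Hall, 1993.

[5] G. P. Cachon and M. A. Lariviere. Capacity choice and allocation: Strategic behavior and supply chain performance. *Management Science*, 45:1091–1108, 1999.

[6] R. Caldentey and L. M. Wein. Analysis of a decentralized production-inventory system. *Manufacturing & Service Operations Management*, 5:1–17, 2003.

[7] Y.-K. Che and I. Gale. Difference-form contests and the robustness of all-pay auctions. *Games and Economic Behavior*, 30:22–43, 2000.

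[8] N. M. Edelson and D. K. Hildebrand. Congestion tolls for Poisson queuing processes. *Econometrica*, 43:81–92, 1975.

[9] C. Ewerhart. Mixed equilibria in Tullock contests. *Economic Theory*, 60:59–71, 2015.

[10] O. Kanavetas and E. Kosarevskaia. Two-product make-to-stock system: Strategic joining and optimal inventory levels. arXiv:2601.08426, 2026.

[11] H. L. Lee, V. Padmanabhan and S. Whang. Information distortion in a supply chain: The bullwhip effect. *Management Science*, 43:546–558, 1997.

[12] Q. Li, P. Guo, C.-L. Li and J.-S. Song. Equilibrium joining strategies and optimal control of a make-to-stock queue. *Production and Operations Management*, 25:1513–1527, 2016.

[13] S. A. Lippman and K. F. McCardle. The competitive newsboy. *Operations Research*, 45:54–65, 1997.

[14] H. Moulin and J.-P. Vial. Strategically zero-sum games: The class of games whose completely mixed equilibria cannot be improved upon. *International Journal of Game Theory*, 7:201–221, 1978.

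[15] J. Nagle. On packet switches with infinite storage. *IEEE Transactions on Communications*, 35:435–438, 1987.

[16] J. Nash. Non-cooperative games. *Annals of Mathematics*, 54:286–295, 1951.

[17] C. Öz and F. Karaesmen. On a production/inventory system with strategic customers and unobservable inventory levels. In *SMMSO 2015*, pages 161–168, 2015.

[18] S. Shenker. Making greed work in networks: A game-theoretic analysis of switch service disciplines. *IEEE/ACM Transactions on Networking*, 3:819–831, 1995.

[19] L. K. Simon and W. R. Zame. Discontinuous games and endogenous sharing rules. *Econometrica*, 58:861–872, 1990.

[20] G. Tullock. Efficient rent seeking. In *Toward a Theory of the Rent-Seeking Society*, pages 97–112. Texas A&M University Press, 1980.

[21] Z. Wang. The optimal accuracy level in asymmetric contests. *The B.E. Journal of Theoretical Economics*, 10(1), 2010.

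## Appendix A Customer Behavior Proofs

### A.1 Customer Response

*Proof of Lemma 3.1.* For $T>0$, let $\Gamma_i(T)$ be the set of $\lambda_i\in[0,\Lambda_i]$ that satisfy (2.2) with
$$
W_i=T\Bigl(\frac{\lambda_iT}{1+\lambda_iT}\Bigr)^{S_i}.
$$
If $S_i\ge1$, this expression is continuous, vanishes at $\lambda_i=0$, is strictly increasing in $\lambda_i$, and is nondecreasing in $T$. Hence $\Gamma_i(T)$ is a single point, continuous and nonincreasing in $T$. If $S_i=0$, then $\Gamma_i(T)$ is $\{\Lambda_i\}$, $[0,\Lambda_i]$ or $\{0\}$ according as $T<\tau_i$, $T=\tau_i$ or $T>\tau_i$. In both cases $\Gamma_i(T)\to\{0\}$ as $T\to\infty$.

Customer equilibria correspond to solutions of
$$
\mu-1/T=\lambda_1+\lambda_2,\qquad \lambda_i\in\Gamma_i(T).
$$
The left side increases strictly and continuously from $-\infty$ to $\mu$, so exactly one $T$ is possible. The rates are determined unless both sets $\Gamma_i(T)$ are intervals.

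Now raise $S_i$ and mark the new quantities with $+$. At fixed $T$ and $\lambda_i>0$, the wait strictly decreases. Thus every point of $\Gamma_i^+(T)$ is at least every point of $\Gamma_i(T)$. If $T^+<T$, both rates would weakly increase while their sum decreased, which is impossible. If $T^+=T$, then $\lambda_i^+\ge\lambda_i$ and the sum is unchanged. If $T^+>T$, then $\lambda_j^+\le\lambda_j$ and the sum increases. Both remaining cases give the claim. ∎

### A.2 On-Hand Inventory

*Proof of Lemma 3.2.* If $\lambda_i>0$, then $W_i\le\bar\tau_i$ gives $\log(T/\bar\tau_i)\le S_i\log(1+1/m_i)\le S_i/m_i$. Hence
$$
m_i\log(T/\bar\tau_i)\le S_i, \tag{A.1}
$$
and this also holds when $\lambda_i=0$. If $T>\bar\tau_ie^\ell$, it follows that $m_i\le S_i/\ell$. Otherwise $m_i\le\mu T\le\mu\bar\tau_ie^\ell$. Finally, $S_i-m_i\le I_i\le S_i$ by (2.1). ∎

### A.3 Capacity Shares

*Proof of Lemma 3.3.* If the claim fails, there are $\eta>0$ and a sequence of customer equilibria with $S_i\to\infty$ and $\lambda_i/\mu\le X_i(S_i,S_j)-\eta$. Then $\lambda_i<\Lambda_i$, so $W_i\ge\tau_i>0$, and therefore
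$$
\frac{S_i}{1+m_i}\le S_i\log\Bigl(1+\frac1{m_i}\Bigr)\le\log\frac T{\tau_i}. \tag{A.2}
$$
Since $1+m_i\le\mu T$, this forces $T\to\infty$. Consequently,
$$
\frac{\lambda_i}\mu=1-\frac{\lambda_j}\mu-\frac1{\mu T}\ge b_i-o(1).
$$
Combining (A.2) with (A.1) for product $j$ gives, for large $T$,
$$
\frac{m_j}{1+m_i}\le\frac{S_j}{S_i}\cdot\frac{\log(T/\tau_i)}{\log(T/\bar\tau_j)}=(1+o(1))\frac{S_j}{S_i}.
$$
Hence
$$
\frac{\lambda_i}\mu=\frac{1+m_i}{1+m_i+m_j}-\frac1{\mu T}\ge\frac{S_i}{S_i+S_j}-o(1).
$$
The two lower bounds give $\lambda_i/\mu\ge X_i(S_i,S_j)-o(1)$, a contradiction. ∎

## Appendix B Equilibrium Proofs

### B.1 Existence and the Benchmark

*Proof of Proposition 4.1.* By Lemma 3.2 with $\ell=2$, all stocks above some $\bar S$ give negative profit, whatever the prices and the rival's stock. Zero stock gives nonnegative profit. It therefore suffices to find an equilibrium of the game restricted to $S_i\le\bar S$. With fixed prices this game is finite, and Nash's theorem [16] applies.

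For free prices we use the theorem of Simon and Zame [19]. It assumes compact metric action spaces and a bounded, upper hemicontinuous payoff correspondence with nonempty compact convex values. It concludes that some Borel selection of payoffs admits a mixed Nash equilibrium.

Assign to each action pair the profit vectors of its customer equilibria. By Lemma 3.1, this set is a point or a segment, since in the exceptional case $I_1=I_2=0$ and profits are linear in the rates. By (A.1) and $\mu T=1+m_1+m_2$, the lead time $T$ is bounded when the stocks are bounded. Conditions (2.2) are then preserved under limits. The correspondence is thus bounded and has a closed graph, so the theorem applies. ∎

*Proof of Proposition 4.2.* Let $(\lambda_1^*,\lambda_2^*)$ attain $\Pi^*$. If $\Lambda_1+\Lambda_2>\mu$, then $\lambda_1^*+\lambda_2^*=\mu$ and $\lambda_i^*/\mu\in[b_i,a_i]$. In that case let $S_1,S_2\to\infty$ with $S_i/(S_1+S_2)\to\lambda_i^*/\mu$. Otherwise let $S_1,S_2\to\infty$ in any way. In both cases $X_i(S_i,S_j)\to\lambda_i^*/\mu$.

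By Lemma 3.3, there are actions independent of $\varepsilon$ whose revenue is arbitrarily close to $\Pi^*$. Their holding costs vanish with $\varepsilon$. Since revenue never exceeds $\Pi^*$, the optimal profit tends to $\Pi^*$ and the associated holding costs tend to zero. With free prices, optimal welfare lies between the optimal profit and $\Pi^*$. ∎

### B.2 Solution of the Contest

*Proof of Lemma 4.1.*

*Step 1: Identities.* In Scenario A we have $x_i^2\ge b_i$ for both $i$. Adding gives $w\le\delta$. If $\alpha_i<1$, then $x_i>k_j/(k_1+k_2)$, and the definition of $x_i$ forces $x_i^2=b_i$.

In Scenario B we have $x_i=b_i+\delta$, so $b_i-x_i^2=w-\delta$ for both $i$. This number is positive, since otherwise $\sqrt{b_1}+\sqrt{b_2}\le x_1+x_2=1$. Hence $\theta\in(0,1)$.

In both scenarios $b_i<x_i<a_i$ and $\alpha_1k_1x_1=\alpha_2k_2x_2$. The last identity gives
$$
\frac{s_{i,n}}{s_{i,n}+s_{j,n}}=x_i. \tag{B.1}
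$$
Moreover,
$$
k_i\int s\,\sigma_i(ds)=\alpha_1\alpha_2w\sum_n\pi_n^2=\alpha_1\alpha_2\,w\,\frac{1-\theta}{1+\theta}=H .
$$
Put $M_i=\max\{x_i^2,b_i\}$, so that $M_1+M_2=1-2\min\{w,\delta\}$. Label the firms so that $\alpha_1=1$. Then $V_2=M_2$. If $\alpha_2<1$, we also have $M_2=b_2=1-a_1$. In either case,
$$
V_1+V_2=1-\alpha_2+\alpha_2(M_1+M_2)=1-2H .
$$
This proves part 1.

*Step 2: Separation of the Stock Levels.* Define the open intervals
$$
J_n=\Bigl\{s>0:\ b_i<\frac s{s+s_{j,n}}<a_i\Bigr\}.
$$
By (B.1), $s_{i,n}\in J_n$. The function $X_i(\cdot,s_{j,n})$ equals $b_i$ to the left of $J_n$ and $a_i$ to its right.

In Scenario A there is only one interval. In Scenario B both $b_i$ are positive and $J_{n+1}=\theta J_n$. The ratio of the right endpoint of $J_n$ to its left endpoint is
$$
\frac{a_1a_2}{b_1b_2}=\frac{(x_1+\delta)(x_2+\delta)}{(x_1-\delta)(x_2-\delta)}=\frac{w+\delta+\delta^2}{w-\delta+\delta^2}<\frac{w+\delta}{w-\delta}=\frac1\theta .
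$$
The intervals therefore have disjoint closures.

*Step 3: Best Responses.* Outside these closures, $u_i$ has slope $-k_i$. On $J_n$ it is strictly concave, with
$$
u_i'(s)=\alpha_j\pi_n\frac{s_{j,n}}{(s+s_{j,n})^2}-k_i .
$$
By (B.1) and (4.1), $u_i'(s_{i,n})=\alpha_j\pi_nw/s_{i,n}-k_i=0$. The positive local maximizers of $u_i$ are thus exactly the points $s_{i,n}$. The function $u_i$ is continuous on $[0,\infty)$ by bounded convergence, and it tends to $-\infty$. Its maximum is therefore attained at zero or at one of these points.

At zero, $u_i(0)=(1-\alpha_j)a_i+\alpha_jb_i\le V_i$. In Scenario A,
$$
u_i(s_{i,0})=(1-\alpha_j)a_i+\alpha_j(x_i-w)=V_i .
$$
In Scenario B, $X_i(s_{i,n},s_{j,n'})$ equals $b_i$, $b_i+\delta$ or $b_i+2\delta$ according as $n'<n$, $n'=n$ or $n'>n$. Hence
$$
u_i(s_{i,n})=(1-\alpha_j)a_i+\alpha_j\bigl[b_i+2\delta\theta^{n+1}-(w-\delta)(1-\theta)\theta^n\bigr]=V_i,
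$$
because $(w-\delta)(1-\theta)=2\delta\theta$. This proves part 2.

*Step 4: Identification of the Masses.* In part 3, only the atom of $\nu$ at $s_{j,n}$ contributes to the derivative of the integral on $J_n$. The first-order condition at $s_{i,n}$ is $\nu(\{s_{j,n}\})\,w/s_{i,n}=k_i$. Thus $\nu(\{s_{j,n}\})=\alpha_j\pi_n$ for every $n$, and the remaining mass lies at zero. ∎

### B.3 Convergence of All Equilibria

*Proof of Proposition 4.3.*

*Step 1: Compactness and the Capacity Bound.* Zero stock guarantees nonnegative profit, and $p_i\le v_i$. Therefore
$$
0\le\frac{\mathbb E\Pi_i}{\mu v_i}\le\frac{\mathbb E\lambda_i}\mu-k_i\,\varepsilon\,\mathbb EI_i. \tag{B.2}
$$
Lemma 3.2 with $\ell=2$ shows that $\varepsilon\mathbb ES_i$ stays bounded as $\varepsilon\downarrow0$. The same lemma with arbitrarily large $\ell$ then gives $\varepsilon\mathbb ES_i-\varepsilon\mathbb EI_i\to0$.

Every sequence $\varepsilon\downarrow0$ thus has a subsequence along which the law of $\varepsilon S_i$ converges weakly to a distribution $\nu_i$, and
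$$
\frac{\mathbb E\Pi_i}{\mu v_i}\to y_i,\qquad \frac{\mathbb E\lambda_i}\mu\to g_i,\qquad k_i\varepsilon\mathbb ES_i\to e_i,\qquad \frac{\mathbb E[h_iI_i]}{\mu v_i}\to e_i .
$$
It suffices to identify these limits. Put $f_i=k_i\int s\,\nu_i(ds)$. Fatou's lemma and (B.2) give
$$
f_i\le e_i,\qquad y_i\le g_i-e_i,\qquad g_i\le a_i,\qquad g_1+g_2\le1. \tag{B.3}
$$

*Step 2: Deviations.* Fix $s>0$ and an admissible price $p<R_i$. Apply (2.3) to the action $(p,\lceil s/\varepsilon\rceil)$. The function $X_i$ is homogeneous of degree zero and nondecreasing in its first argument. Lemma 3.3 and $I_i\le S_i$ therefore give
$$
\frac{\mathbb E\Pi_i}{\mu v_i}\ge\frac p{v_i}\,\mathbb EX_i(s,\varepsilon S_j)-k_is-o(1).
$$
Since $X_i(s,\cdot)$ is bounded and continuous, we may pass to the limit. Taking $p=v_i$ under fixed prices, or letting $p\uparrow R_i$ under free prices, we obtain
$$
y_i\ \ge\ U_i(s):=\int X_i(s,t)\,\nu_j(dt)-k_is. \tag{B.4}
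$$
By continuity, (B.4) also holds at $s=0$.

If $\Lambda_1+\Lambda_2\le\mu$, then $X_i\equiv a_i=\Lambda_i/\mu$. Now (B.3) and (B.4) give $y_i=g_i=a_i$ and $e_i=0$, which proves part 1.

*Step 3: Matching the Bounds.* Let $\Lambda_1+\Lambda_2>\mu$. The sum $X_i(s,t)+X_j(t,s)$ equals one away from the origin and equals $a_1+a_2>1$ at the origin. Integrating (B.4) and using Lemma 4.1(1) and (2),
$$
y_i\ \ge\ \int U_i\,d\sigma_i\ \ge\ 1-\int u_j\,d\nu_j-f_j-H\ \ge\ 1-V_j-f_j-H. \tag{B.5}
$$
Add these inequalities for $i=1,2$. Since $V_1+V_2=1-2H$, we obtain from (B.3)
$$
y_1+y_2\ \ge\ 1-f_1-f_2\ \ge\ 1-e_1-e_2\ \ge\ y_1+y_2 .
$$
Hence $f_i=e_i$, and every inequality in (B.5) is an equality.

*Step 4: Identifying the Limit.* Equality in the last step of (B.5) means that $u_j=V_j$ holds $\nu_j$-almost everywhere. By Lemma 4.1(2), $\nu_j$ is carried by zero and the points $s_{j,n}$. Equality in the first step, together with (B.4), shows that every $s_{i,n}$ maximizes $U_i$, because each has positive $\sigma_i$-mass. Lemma 4.1(3) now gives $\nu_j=\sigma_j$.

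Therefore $e_j=f_j=H$ and $y_i=1-V_j-2H=V_i$. By (B.3), $g_i\ge V_i+H$. These two lower bounds sum to one, so both are equalities. This proves part 2.

*Step 5: Welfare.* By (2.2), customer surplus is nonnegative. Thus
$$
\Pi_1+\Pi_2\le\mathrm{SW}\le\sum_i(R_i\lambda_i-h_iI_i).
$$
In both cases above, $y_i=g_i-e_i$. With free prices $v_i=R_i$, so the expectations of the two outer expressions have the same limit. This proves part 3. ∎

## Appendix C Fixed Holding Cost Proofs

*Proof of Proposition 5.1.* The restricted game of Appendix B.1 is finite and symmetric, so it has a symmetric equilibrium [16].

*Step 1: Lower Bounds.* Since $2\Lambda\ge\mu$, every customer equilibrium has $\lambda_i<\Lambda$ for some $i$. Then $T\ge W_i\ge\tau$, so $\lambda_1+\lambda_2\ge\mu-1/\tau$. A single owner with no stock therefore earns at least $p(\mu-1/\tau)$. A firm with no stock earns at least $p(\mu-\Lambda-1/\tau)$ against any rival.

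*Step 2: Sales Gained by One More Unit.* Let the stocks be $(S,S')$ with $S\le S'$, and mark quantities at $(S+1,S')$ with $+$. Put
$$
K=1+S/2,\qquad \Delta=\lambda_1^+-\lambda_1,\qquad \beta=\lambda_2-\lambda_2^+ .
$$
Lemma 3.1 gives $0\le\beta\le\Delta$. The rates are equal at $(S,S)$, so the same lemma gives $\lambda_1\le\lambda_2$. We claim that
$$
\lambda_1-K\Delta\le\max\{\mu-\Lambda,\ 3\mu/8\}. \tag{C.1}
$$
Three cases are immediate.

- If $\lambda_2=\Lambda$, then $\lambda_1\le\mu-\Lambda$.
- If $\lambda_1^+=\Lambda$, then $\lambda_1-K\Delta\le2\lambda_1-\Lambda\le\mu-\Lambda$.
- If $\Delta\ge\lambda_1$, then the left side of (C.1) is nonpositive.

Otherwise all four rates lie in $(0,\Lambda)$, and all four waits equal $\tau$. Since $S+1\ge1$, we have $T^+>\tau$, which implies $S'\ge1$. This in turn gives $T>\tau$ and $S\ge1$.

Consider the logarithmic mean
$$
L(x,y)=\frac{y-x}{\log(y/x)}=\int_0^1x^ty^{1-t}\,dt,
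$$
which is increasing in each argument and homogeneous of degree one. With $L_i=L(\lambda_i,\mu-\lambda_j)$, we have $\log(1/r_i)=1/(TL_i)$. Equality of the waits therefore gives
$$
\frac S{S'}=\frac{L_1}{L_2},\qquad \frac{S+1}{S'}=\frac{L_1^+}{L_2^+}.
$$
Because $\beta\le\Delta$ and $\mu-\lambda_j>\lambda_i$,
$$
L_1^+=L(\lambda_1+\Delta,\ \mu-\lambda_2+\beta)\le\Bigl(1+\frac\Delta{\lambda_1}\Bigr)L_1,
$$
$$
L_2^+=L(\lambda_2-\beta,\ \mu-\lambda_1-\Delta)\ge\Bigl(1-\frac\Delta{\lambda_2}\Bigr)L_2 .
$$
Hence $(S+1)(1-\Delta/\lambda_2)\le S(1+\Delta/\lambda_1)$, which implies
$$
1\le2K\Delta\Bigl(\frac1{\lambda_1}+\frac1{\lambda_2}\Bigr).
$$
Writing $\xi=\lambda_1/(\lambda_1+\lambda_2)\le\frac12$, we conclude that
$$
\lambda_1-K\Delta\le(\lambda_1+\lambda_2)\,\frac{\xi(1+\xi)}2\le\frac{3\mu}8 .
$$
This proves (C.1).

*Step 3: Cost of One More Unit.* By Lemma 3.1, $m_1^+\ge m_1$ and so $r_1^+\ge r_1$. Formula (2.1) gives $I_1^+-I_1\le\gamma$, where $\gamma=1-r_1^{S+1}\le1$. The sequence $1-r_1^n$ is concave in $n$ and vanishes at $n=0$. Thus $1-r_1^n\ge n\gamma/(S+1)$ for $n\le S$, and summing gives $I_1\ge S\gamma/2$. It follows that
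$$
K(I_1^+-I_1)\le I_1+1 .
$$
Together with (C.1), this yields, for every $S'\ge S$,
$$
\Pi_1-K(\Pi_1^+-\Pi_1)\le p\max\{\mu-\Lambda,\ 3\mu/8\}+h. \tag{C.2}
$$

*Step 4: The Smallest Equilibrium Stock.* Let $S$ be the smallest stock in the support of a symmetric equilibrium, and average (C.2) over the rival's stock $S'\ge S$. Since $S$ is a best response, the average of $\Pi_1$ is the equilibrium profit and the average of $\Pi_1^+-\Pi_1$ is nonpositive. The upper bound follows. ∎
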